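\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\effs}{\tilde{\ell}}
\newcommand{\effI}{\tilde{I}}
\newcommand{\effD}{\tilde{\Delta}}
\newcommand{\ep}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Semiparametric posterior limits:\\ two counterexamples and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semiparametric Bernstein-von~Mises theorem of Kleijn (2013)
\cite{Kleijn13} is false as stated. We give two examples that satisfy
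all its hypotheses: in one the marginal posterior has the wrong centre,
in the other the wrong variance. We then prove a corrected theorem with
the same conclusion, in total variation. It keeps the four numbered
conditions of the original and replaces its regularity assumptions by
two conditions, neither of which can be omitted. Posterior normality
follows from one change-of-variables inequality, applied to two
functions, with no expansion of the integrated likelihood. The method is
applied to partial linear regression with a conditioned Gaussian prior.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Let $X=(X_1,\ldots,X_n)$ be an i.i.d.\ sample from
$P_0=P_{\theta_0,\eta_0}$, a member of a dominated model
$\{P_{\theta,\eta}:\theta\in\Theta,\eta\in H\}$. The parameter of interest
ranges over an open set $\Theta\subset\RR^k$ and the nuisance over a
subset $H$ of a vector space. Given a prior $\Pi=\Pi_\Theta\times\Pi_H$,
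the Bernstein-von~Mises limit is the statement that
\begin{equation}
  \label{eq:bvm}
  \sup_B\Bigl|\,\Pi\bigl(\sqrt n(\theta-\theta_0)\in B\bigm|X\bigr)
  -N_{\effD_n,\effI^{-1}}(B)\,\Bigr|\longrightarrow0
\end{equation}
in $P_0$-probability. Here
$\effD_n=n^{-1/2}\sum_i\effI^{-1}\effs(X_i)$, where $\effs$ is the
efficient score and $\effI=P_0\effs\effs^T$ is assumed non-singular.

The main theorem of Kleijn (2013) \cite[theorem~7.1]{Kleijn13}, which
extends Bickel and Kleijn (2012) \cite[theorem~2.1]{Bickel12}, asserts
(\ref{eq:bvm}) under conditions that ask only two things of the nuisance
prior: enough mass near $\eta_0$, and a marginal posterior that contracts
at rate $n^{-1/2}$. \emph{No proof can be given at that strength, because
both statements are false.} We show this in section~\ref{sec:false}. Our
short proof is therefore a proof of a corrected statement,
theorem~\ref{thm:main}. There, the likelihood expansion must hold under
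$P_0$, uniformly in the nuisance, and the prior must be nearly invariant
under small least-favourable shifts.

Conditions of these two kinds are not new. They appear in Castillo (2012)
\cite{Castillo12} and in Ghosal and van~der~Vaart (2017)
\cite[theorem~12.9]{Ghosal17}, the closest earlier results, and Chae
(2015) \cite{Chae15} uses a uniform expansion in models with symmetric
errors. That a nuisance prior can cause bias is known from Castillo (2012)
\cite{Castillo12b} and Rivoirard and Rousseau (2012) \cite{Rivoirard12},
though we know of no earlier counterexample to the theorems of
\cite{Bickel12,Kleijn13} themselves. The total-variation arguments of
\cite{Bickel12,Castillo12,Ghosal17,Kleijn13} bound the integrated
likelihood from both sides, uniformly in $\theta$. For this they need
concentration of a second posterior, in which $\theta$ is held fixed; see
Magra and van~der~Vaart (2026) \cite[condition~(7)]{Magra26} for a recent
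instance. Short arguments exist for weak convergence: Castillo and
Rousseau (2015) \cite{Castillo15} and Franssen, Nguyen and van~der~Vaart
(2024) \cite{Franssen24} use Laplace transforms, and Rosa (2026)
\cite{Rosa26} uses Stein's method. They do not yield (\ref{eq:bvm}), and
we do not claim to cover their conditions on the prior.

Our argument draws $(\theta,\eta)$ from the posterior, draws a new value
of $\theta$ from the proposed normal limit, and moves $\eta$ along with it.
If the move rarely loses posterior density, relative to the normal
density, then (\ref{eq:bvm}) holds (section~\ref{sec:pan}). Comparing two
independent values of $\theta$ is a device from Le~Cam's parametric
theory, see \cite[theorem~10.1]{vdVaart98} and
\cite[theorem~2.1]{Kleijn12}; the shift of $\eta$ is that of
\cite{Bickel12,Castillo12}. The simplification comes from making the
comparison \emph{before} integrating over the nuisance. A one-sided bound
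in probability is then enough, the second posterior is not needed, and the
same inequality can also deliver the rate $n^{-1/2}$.

Section~\ref{sec:conc} proves the standard concentration bounds we use.
Section~\ref{sec:main} contains the corrected theorem and an application,
and section~\ref{sec:proofs} the calculations for the examples. The
irregular models and the mixture conjecture of \cite{Kleijn13} are not
considered.

\subsection*{Notation and conventions}

We write $h=\sqrt n(\theta-\theta_0)$, $\theta_n(h)=\theta_0+h/\sqrt n$,
$\PP_n$ for the empirical measure, $\GG_n=\sqrt n(\PP_n-P_0)$,
$x^\pm=\max(\pm x,0)$ and
\[
  L_n(\theta,\eta)=\prod_{i=1}^n\frac{p_{\theta,\eta}}{p_0}(X_i),\qquad
  G_n(h)=h^T\GG_n\effs-\tfrac12h^T\effI h .
\]
The law $N_n=N_{\effD_n,\effI^{-1}}$ has density
$\varphi_n\propto e^{G_n}$. The Hellinger distance is
$d(P,Q)=\|\sqrt p-\sqrt q\|_2$, we put
$d_H(\eta_1,\eta_2)=d(P_{\theta_0,\eta_1},P_{\theta_0,\eta_2})$, and
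$N(\rho,H,d_H)$ is the covering number. A \emph{rate} is a sequence
$\rho_n\downarrow0$ with $n\rho_n^2\to\infty$. Throughout, $\Pi_\Theta$ has
a Lebesgue density $\pi$, zero off $\Theta$, that is continuous and
positive at $\theta_0$. Densities, curves and translations are jointly
measurable, and suprema are taken in outer probability.

We let $\Pr$ and $\E$ refer to the following experiment: draw
$X\sim P_0^n$ and then, independently given $X$, draw $(\theta,\eta)$ from
the posterior and $h'$ from $N_n$. The symbols $o_P$ and $O_P$ refer to
$\Pr$. Since $\effD_n$ is tight, $h'=O_P(1)$.

\section{Failure of the posterior limit}
\label{sec:false}

\subsection{The original conditions}

Let $K_n(\rho,M)$ be the set of $\eta\in H$ for which
$\sup_{\|h\|\le M}\log(p_0/p_{\theta_n(h),\eta})$ has first and second
$P_0$-moments at most $\rho^2$. For some rate $(\rho_n)$, theorem~7.1 of
\cite{Kleijn13} assumes the following.
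\begin{itemize}
\item[(i)] For each $M$ there is a $K$ with
  $\Pi_H(K_n(\rho_n,M))\ge e^{-Kn\rho_n^2}$ for large $n$.
\item[(ii)] $N(\rho_n,H,d_H)\le e^{n\rho_n^2}$ for large $n$.
\item[(iii)] For all $L,M>0$,
  $d(P_{\theta_n(h),\eta},P_{\theta_0,\eta})/d_H(\eta,\eta_0)\to0$,
  uniformly over $\|h\|\le M$ and $d_H(\eta,\eta_0)\ge L\rho_n$.
\item[(iv)] $\Pi(\|h\|\le M_n\mid X)\to1$ in probability whenever
  $M_n\to\infty$; that is, $h=O_P(1)$.
\end{itemize}
We collect its other hypotheses under one name.
\begin{itemize}
\item[(A)] The parametrization is identifiable and continuous, $\pi$ is
  continuous and positive on $\Theta$, and
  $h\mapsto\int L_n(\theta_n(h),\eta)\,d\Pi_H(\eta)$ is continuous.
  Near $\theta_0$, the minimizers $\eta^*(\theta)$ of
  $\eta\mapsto P_0\log(p_0/p_{\theta,\eta})$ form a Hellinger-continuous
  curve. There are curves $\eta_n$ with $\eta_n(\theta_0)=\eta_0$ that lie
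  within $d_H$-distance $o(\rho_n)$ of $\eta^*$ at $\theta_n(h)$, uniformly
  for bounded $h$. For each fixed $\zeta$ near zero, the submodels
  $Q_{n,\theta,\zeta}=P_{\theta,\eta_n(\theta)+\zeta}$ have a locally
  asymptotically normal (LAN) expansion under $Q_{n,\theta_0,\zeta}$, valid
  for tight random $h_n$. Their scores at $\zeta=0$ tend to $\effs$ in
  $L_2(P_0)$. For bounded random $h_n$, the ratio
  $\prod_i(q_{n,\theta_n(h_n),\zeta}/q_{n,\theta_0,\zeta})(X_i)$ has mean
  $O(1)$ under $Q_{n,\theta_0,\zeta}^n$, uniformly over
  $d_H(\eta_0+\zeta,\eta_0)<\rho_n$.
\end{itemize}
The assertion is that (A) and (i)--(iv) imply (\ref{eq:bvm}). A rate-free
corollary in \cite{Kleijn13} asks for the last bound in (A) on a fixed
ball and replaces (i)--(iii) by the following, where $K(\rho)=K_n(\rho,0)$.
\begin{itemize}
\item[(R)] For all $\rho>0$, $N(\rho,H,d_H)<\infty$ and $\Pi_H(K(\rho))>0$.
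  For each $M$ there is an $L$ such that, for every $\rho$,
  $K(\rho)\subset K_n(L\rho,M)$ for large $n$. Also
  $d(P_{\theta_n(h),\eta},P_{\theta_0,\eta})=O(n^{-1/2})$, uniformly over
  $\eta\in H$ and $\|h\|\le M$.
\end{itemize}
\begin{lemma}
\label{lem:rate}
Condition {\rm(R)} implies {\rm(i)--(iii)} for some rate.
\end{lemma}
\begin{proof}
This is the usual diagonal argument. For each integer $j\geq1$ we have
$\liminf_n\Pi_H(K_n(1/j,j))>0$. Choose increasing $n_j\ge j^3$ such that
$\Pi_H(K_n(1/j,j))\ge e^{-n/j^2}$ and $N(1/j,H,d_H)\le e^{n/j^2}$ for all
$n\ge n_j$. Put $\rho_n=1/j$ for $n_j\le n<n_{j+1}$. Then (i) and (ii)
hold, and $n\rho_n^2\to\infty$ gives (iii).
\end{proof}

\subsection{Two counterexamples}

In both examples $\Theta=\RR$, $\theta_0=0$ and $\Pi_\Theta=N_{0,1}$. Both
have a smooth least-favourable curve, and we take $\eta_n=\eta^*$.

\begin{example}
\label{ex:centre}
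{\it (A curved normal model)}\\
Observe pairs $(Y,Z)$ of independent normal variables with unit variances
and means $\theta+\eta^2$ and $\eta$. Let $H=(-1,1)$ and $\eta_0=0$, and
let $\Pi_H$ have density proportional to $e^{-1/(2\eta^2)}$. The
Kullback-Leibler divergence from $P_0$ is
$\frac12(\theta^2+(1+2\theta)\eta^2+\eta^4)$, so $\eta^*(\theta)=0$ for
$|\theta|<\frac12$. The scores for $\theta$ and $\eta$ are $Y$ and $Z$.
They are orthogonal, so $\effs=Y$ and $\effI=1$.
\end{example}

\begin{example}
\label{ex:variance}
{\it (Partial linear regression)}\\
Observe $(Y,U,V)$, where $V\in[0,1]$ and
\begin{equation}
  \label{eq:plr}
  Y=\theta U+\eta(V)+e,\qquad e\sim N_{0,1}\text{ independent of }(U,V).
\end{equation}
Put $m(v)=\E[U|V=v]$ and $W=U-m(V)$. The Kullback-Leibler divergence from
$P_0$ is $\frac12\theta^2P_0W^2+\frac12P_0(\eta-\eta_0+\theta m)^2$, and
$eW$ is orthogonal to all nuisance scores. So
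$\eta^*(\theta)=\eta_0-\theta m$ and $\effs=eW$, provided this curve lies
in $H$ for small $\theta$.

Let $V$ be uniform, let $m(v)=\cos(\pi v)$ (with $\pi$ the number), and let
$W$ be independent of $V$ and uniform with mean $0$ and variance $\frac12$.
Then $P_0U=0$, $P_0U^2=1$ and $\effI=\frac12$. Let $F$ be the set of
$1$-Lipschitz functions $f:[0,1]\to[-1,1]$ with $\int fm=0$, and let
\[
  H=\{am+f:\ |a|<2,\ f\in F\}.
\]
Under $\Pi_H$, let $a$ and $f$ be independent. The law of $a$ is carried by
the rationals in $(-2,2)$ and gives each of them a mass $w(a)>0$. The law
of $f$ is any non-atomic law with full support in $(F,\|\cdot\|_\infty)$.
Thus $\Pi_H$ is non-atomic and has full support. The true nuisance is any
$\eta_0=a_0m+f_0\in H$ with $a_0$ rational; these points have prior
probability one.
\end{example}

\begin{theorem}
\label{thm:false}
{\rm (Counterexamples)}\\
Both examples satisfy {\rm(A)}, {\rm(R)} and {\rm(i)--(iv)}. Up to an error
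that tends to zero in probability in total variation, the posterior for
$h$ is
\begin{itemize}
\item[] $N_{\effD_n-1,\,1}$ in example~\ref{ex:centre}, where
  (\ref{eq:bvm}) asserts $N_{\effD_n,1}$;
\item[] $N_{\GG_n(eU),\,1}$ in example~\ref{ex:variance}, where
  (\ref{eq:bvm}) asserts $N_{\effD_n,2}$.
\end{itemize}
Hence (\ref{eq:bvm}) fails in both.
\end{theorem}
The proof is in section~\ref{sec:proofs}. Since $\eta_n=\eta^*$, the
examples apply equally to \cite[theorem~2.1]{Bickel12}. In
example~\ref{ex:variance}, $H$ is a totally bounded Donsker class
containing $m$, so the regression theorem in
\cite[subsection~7.2]{Kleijn13} fails too.

The error lies in the proof of the expansion of the integrated likelihood
\cite[section~8]{Kleijn13}. Integrals of $L_n$ over shrinking balls are
modified there at the cost of additive $o_P(1)$ terms, and these are later
treated as factors $e^{o_P(1)}$. But the integral of
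$L_n(\theta_0,\cdot)$ over $\{d_H(\eta,\eta_0)<\rho_n\}$ has mean at most
the prior mass of that ball. So it is itself $o_P(1)$, unless $\eta_0$ is
an atom.

\section{Posterior asymptotic normality}
\label{sec:pan}

\subsection{An exchange inequality}

Fix curves $\eta_n$; if they are given only near $\theta_0$, extend them by
the value $\eta_0$. For $\theta=\theta_n(h)$, $\theta'=\theta_n(h')$ and
$\eta\in H$, put
\[
  \eta'=\eta+\eta_n(\theta')-\eta_n(\theta).
\]
So $(\theta,\eta)$ and $(\theta',\eta')$ lie on the same submodel
$Q_{n,\cdot,\zeta}$.
\begin{definition}
{\it (Shift weight)}\\
A \emph{shift weight} is a measurable function $r_n(h,h',\eta)\ge0$, zero
when $\eta'\notin H$, such that for all $h,h'$ and all measurable $g\ge0$
on $H$,
\begin{equation}
  \label{eq:weight}
  \int g(\eta')\,r_n(h,h',\eta)\,d\Pi_H(\eta)\le\int g\,d\Pi_H .
\end{equation}
\end{definition}
The natural choice is the density of the translated prior with respect to
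$\Pi_H$, and the inequality allows us to discard a singular part. For
constant curves, $r_n=1$ is a shift weight. Define
\begin{align*}
  \Lambda_n&=\log\frac{L_n(\theta',\eta')}{L_n(\theta,\eta)}-G_n(h')+G_n(h),\\
  R_n&=\Lambda_n+\log r_n(h,h',\eta)+\log\frac{\pi(\theta')}{\pi(\theta)},
\end{align*}
with $R_n=-\infty$ if $r_n\pi(\theta')=0$. The denominators are positive
almost surely under the posterior. One may recognize $e^{R_n}$ as a
Metropolis-Hastings ratio \cite{Hastings70}.

\begin{lemma}
\label{lem:exchange}
{\rm (Exchange inequality)}\\
Whenever the posterior is defined, every measurable $f\ge0$ on $\RR^k$
satisfies
\begin{equation}
  \label{eq:exchange}
  \E\bigl[e^{R_n}f(h)\bigm|X\bigr]\le\int f\,dN_n .
\end{equation}
\end{lemma}
\begin{proof}
Given $X$, the triple $(h,h',\eta)$ has density
$c^{-1}L_n(\theta,\eta)\pi(\theta)\varphi_n(h')$ with respect to
$dh\,dh'\,d\Pi_H$, where
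$c=\iint L_n(\theta,\eta)\pi(\theta)\,d\Pi_H\,dh$. Since
$e^{G_n(h)-G_n(h')}=\varphi_n(h)/\varphi_n(h')$, the left side of
(\ref{eq:exchange}) is at most
\[
  \int f(h)\varphi_n(h)\,\biggl[\frac1c\iint
  L_n(\theta',\eta')\,r_n(h,h',\eta)\,d\Pi_H(\eta)\,\pi(\theta')\,dh'\biggr]\,dh .
\]
By (\ref{eq:weight}) with $g=L_n(\theta',\cdot)$, the bracket is at most one.
\end{proof}

\subsection{The limit of the marginal posterior}

\begin{theorem}
\label{thm:pan}
{\rm (A one-sided criterion)}\\
If $R_n^-/(1+\|h\|^2)=o_P(1)$, then (\ref{eq:bvm}) holds.
\end{theorem}
\begin{proof}
First take $f(h)=e^{b\|h\|^2}$, where $4b$ is the least eigenvalue of
$\effI$. Since $\effD_n$ is tight, $\int f\,dN_n=O_P(1)$. Markov's
inequality, given $X$, turns (\ref{eq:exchange}) into
$R_n+b\|h\|^2\le O_P(1)$. With probability tending to one,
$R_n\ge-\frac12b(1+\|h\|^2)$. Hence $h=O_P(1)$, and so $R_n^-=o_P(1)$.

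Next take $f=1_B$. For every Borel set $B$,
\[
  \Pi(h\in B\mid X)-N_n(B)\le\E\bigl[(1-e^{R_n})1_B(h)\bigm|X\bigr]
  \le\E\bigl[\min(1,R_n^-)\bigm|X\bigr].
\]
Passing to complements bounds the absolute value. The right side does not
depend on $B$, and its mean tends to zero.
\end{proof}

\section{Posterior concentration}
\label{sec:conc}

To connect theorem~\ref{thm:pan} with (i)--(iii) we need two standard
lemmas. They follow Schwartz (1965) \cite{Schwartz65} and Ghosal, Ghosh and
van~der~Vaart (2000) \cite{Ghosal00}; see also \cite{Ghosal17}. The use of
(iii) is as in \cite[lemma~3.2]{Bickel12}.

\begin{lemma}
\label{lem:mass}
{\rm (Negligible sets)}\\
Let $n\rho^2\ge1$ and let a prior $\Pi'$ give mass at least $e^{-Kn\rho^2}$
to $\{(\theta,\eta):P_0\log(p_0/p_{\theta,\eta})\le\rho^2\}$. For all $C>0$
and all measurable $\psi(X,\theta,\eta)\in[0,1]$,
\begin{gather}
  P_0^n\Bigl(\int L_n\,d\Pi'<e^{-(K+C)n\rho^2}\Bigr)\le\frac2C,
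  \label{eq:evidence}\\
  P_0^n\int\psi\,d\Pi'(\cdot\mid X)\le\frac2C
  +e^{(K+C)n\rho^2}\int P_{\theta,\eta}^n\psi\,d\Pi'.
  \label{eq:negligible}
\end{gather}
\end{lemma}
\begin{proof}
Let $\bar L$ be the $\Pi'$-average of $L_n$ over the set in question.
Jensen's inequality gives $-P_0^n\log\bar L\le n\rho^2$, and
$P_0^n(\log\bar L)^+\le P_0^n\bar L\le1$. So
$P_0^n(\log\bar L)^-\le2n\rho^2$, and Markov's inequality gives
(\ref{eq:evidence}). In particular, the posterior is defined almost
surely. For (\ref{eq:negligible}), apply Bayes' formula off the event in
(\ref{eq:evidence}) and use $P_0^n(L_n\psi)\le P_{\theta,\eta}^n\psi$.
\end{proof}

Let $\Pi_{n,M}$ be $\Pi$ conditioned on $\|h\|\le M$. Under (i) the lemma
applies to $\Pi_{n,M}$ with $\rho=\rho_n$. Its posterior is the original
posterior conditioned on $\|h\|\le M$. So for $\Pi'=\Pi_{n,M}$, the right
side of (\ref{eq:negligible}) also bounds $\E[\psi\,1\{\|h\|\le M\}]$.

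We use the testing theorem of Le~Cam and Birg\'e
\cite{Birge83,LeCam86} (see \cite[section~7]{Ghosal00}): if
$d(P_0,P_1)=\delta$, there is a test of $P_0^n$ against
$\{P^n:d(P,P_1)\le\delta/2\}$ with both error probabilities at most
$e^{-n\delta^2/8}$.

\begin{lemma}
\label{lem:conc}
{\rm (Nuisance rate)}\\
Under {\rm(i)--(iv)}, $d_H(\eta,\eta_0)=O_P(\rho_n)$.
\end{lemma}
\begin{proof}
Fix $M$ and $L\ge5$. By (ii), the set $D=\{d_H(\eta,\eta_0)>L\rho_n\}$
contains a $2\rho_n$-net of at most $e^{n\rho_n^2}$ points. Let $\bar\eta$
be one of them and put $\delta=d_H(\bar\eta,\eta_0)$. If $\eta\in D$ lies
within $2\rho_n$ of $\bar\eta$ and $\|h\|\le M$, then (iii) gives,
uniformly,
\[
  d(P_{\theta_n(h),\eta},P_{\theta_0,\bar\eta})
  \le o(1)(\delta+2\rho_n)+2\rho_n\le\delta/2
\]
for large $n$. Let $\phi$ be the maximum of the tests for the points of the
net. Using (\ref{eq:negligible}) with $\psi=(1-\phi)1_D$,
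\[
  \Pr(\|h\|\le M,\ \eta\in D)\le e^{(1-L^2/8)n\rho_n^2}+\frac2C
  +e^{(K+C-L^2/8)n\rho_n^2}.
\]
Choose $M$ large by (iv), then $C$ large, then $L$ with $L^2/8>K+C$.
\end{proof}

\section{Main results}
\label{sec:main}

We drop (A) and impose instead the following two conditions on the curves
$\eta_n$ and a shift weight $r_n$.
\begin{itemize}
\item[(v)] {\it Uniform expansion.} For all $L,M>0$, the supremum of
  $\Lambda_n^-$ over $\|h\|,\|h'\|\le M$ and
  $d_H(\eta,\eta_0)\le L\rho_n$, subject to $\eta'\in H$ and
  $L_n(\theta,\eta)>0$, tends to zero in $P_0$-probability.
\item[(vi)] {\it Prior invariance.} For all $L,M,C,\ep>0$ and large $n$,
  \[
    \sup_{\|h\|,\|h'\|\le M}\Pi_H\bigl(\eta:\ d_H(\eta,\eta_0)\le L\rho_n,\
    r_n(h,h',\eta)<1-\ep\bigr)\le e^{-Cn\rho_n^2}.
  \]
\end{itemize}

\subsection{Main theorems}

\begin{theorem}
\label{thm:main}
{\rm (Semiparametric Bernstein-von~Mises, corrected)}\\
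If {\rm(i)--(vi)} hold for some rate $(\rho_n)$, then (\ref{eq:bvm}) holds.
\end{theorem}
\begin{proof}
Fix $0<\ep<1$. By (iv), tightness of $h'$ and lemma~\ref{lem:conc}, there
are $M$ and $L$ such that
\[
  E_n=\bigl\{\|h\|\le M,\ \|h'\|\le M,\ d_H(\eta,\eta_0)\le L\rho_n\bigr\}
\]
has probability at least $1-\ep$ for large $n$. For
$d_H(\eta,\eta_0)\le L\rho_n$, let $\psi(\theta,\eta)$ be the fraction, by
volume, of the ball $\{\|h'\|\le M\}$ on which $r_n(h,h',\eta)<1-\ep$.
Otherwise let $\psi=0$. By (vi) and Fubini's theorem,
$\int\psi\,d\Pi_{n,M}\le e^{-C'n\rho_n^2}$ for every $C'$ and large $n$. As
$\varphi_n$ is bounded by a constant, (\ref{eq:negligible}) gives
\[
  \Pr(E_n,\ r_n<1-\ep)\le c_M\,\E\bigl[\psi\,1\{\|h\|\le M\}\bigr]\to0 .
\]
On the rest of $E_n$ we have $\eta'\in H$, so (v) and continuity of $\pi$
give $R_n\ge\log(1-\ep)-o_P(1)$. Since $\ep$ is arbitrary, $R_n^-=o_P(1)$
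and theorem~\ref{thm:pan} applies.
\end{proof}

No exactly least-favourable submodel is required. Of the definition of
$K_n(\rho_n,M)$ we used only that
$P_0\log(p_0/p_{\theta_n(h),\eta})\le\rho_n^2$ for each $\|h\|\le M$, so
(i) may be weakened accordingly. Lemma~\ref{lem:rate} gives the rate-free
form.
\begin{corollary}
If {\rm(R)} and {\rm(iv)} hold, and {\rm(v)} and {\rm(vi)} hold for every
rate, then (\ref{eq:bvm}) holds.
\end{corollary}

Neither (v) nor (vi) can be omitted, even if (A) is restored.
Example~\ref{ex:centre} has a constant curve, so it satisfies (vi) with
$r_n=1$. Example~\ref{ex:variance} satisfies (v), as we check next.

\subsection{Partial linear regression}

Consider (\ref{eq:plr}) with any $\theta_0$, $P_0U^2<\infty$ and
$\effI=P_0W^2>0$. Put $t=\theta-\theta_0$, $\eta_n(\theta)=\eta_0-tm$ and
$\zeta=\eta-\eta_0+tm$; functions on $[0,1]$ are evaluated at $V$. The
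residual at $(\theta,\eta)$ is $e-tW-\zeta$, so
\begin{equation}
  \label{eq:split}
  \log L_n(\theta,\eta)=h\,\GG_n[W(e-\zeta)]-\tfrac12h^2\,\PP_nW^2
  +\log L_n(\theta_0,\eta_0+\zeta).
\end{equation}
The move to $(\theta',\eta')$ leaves $\zeta$ fixed, whence
\begin{equation}
  \label{eq:plrrest}
  \Lambda_n=-(h'-h)\,\GG_n[W\zeta]-\tfrac12(h'^2-h^2)(\PP_nW^2-\effI).
\end{equation}
Let $\|\cdot\|_\alpha$ be the norm of the H\"older space $C^\alpha[0,1]$,
including the uniform norm. A ball in this space has
$\log N(\rho,\cdot,\|\cdot\|_\infty)=O(\rho^{-1/\alpha})$
\cite[theorem~2.7.1]{vdVaart96}. For $\alpha>\frac12$, its product with a
fixed square-integrable variable therefore has finite bracketing integral
and is Donsker \cite[theorem~19.5]{vdVaart98}. For uniformly bounded
$\zeta$, $P_0\zeta^2\to0$ implies $P_0W^2\zeta^2\to0$. So, for $\zeta$ in
such a ball and any $\delta_n\to0$,
\begin{equation}
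  \label{eq:equi}
  \sup_{P_0\zeta^2\le\delta_n}\bigl|\GG_n[W\zeta]\bigr|=o_P(1).
\end{equation}
On uniformly bounded sets of functions, $d_H$ is equivalent to the
$L_2(P_0)$-distance. Hence (\ref{eq:plrrest}) and (\ref{eq:equi}) prove (v)
in example~\ref{ex:variance}, for every rate.

We turn to the prior used in \cite{Bickel12,Kleijn13}. Let $\Gamma$ be the
law of $q$-fold integrated Brownian motion plus $\sum_{i=0}^qZ_iv^i/i!$,
with the $Z_i$ standard normal and all terms independent. Its paths lie in
$C^\beta[0,1]$ for every $\beta<q+\frac12$, and its Cameron-Martin space
$\HH$ is the Sobolev space of order $q+1$ \cite{vdVaart08}.

\begin{theorem}
\label{thm:plr}
Let $\frac12<\alpha<q+\frac12$, $H=\{\eta:\|\eta\|_\alpha<A\}$ and
$\Pi_H=\Gamma(\cdot\mid H)$. Suppose that $P_0U^2<\infty$, $P_0W^2>0$,
$\eta_0\in H\cap\HH$ and $m\in\HH$. Then (\ref{eq:bvm}) holds with
$\effs=eW$.
\end{theorem}
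The proof, in section~\ref{sec:proofs}, uses theorem~\ref{thm:pan}
directly, so that (iv) is obtained rather than assumed. The corollary in
\cite[subsection~7.2]{Kleijn13} asks only for H\"older smoothness $\alpha$
of $\eta_0$ and $m$, but its proof rests on the refuted regression theorem.
We make no claim for $\eta_0$ or $m$ outside $\HH$.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of theorem~\ref{thm:false}]
{\it Conditions {\rm(A)}, {\rm(R)} and {\rm(i)--(iii)}.}
In both examples the response is $\theta U+\mu_\eta+e$ under
$P_{\theta,\eta}$ and $\theta W+\mu_{\eta_0+\zeta}+e$ under
$Q_{n,\theta,\zeta}$, with $e$ standard normal and $U,W,\mu_\eta$ uniformly
bounded. In example~\ref{ex:centre}, $U=W=(1,0)^T$ and
$\mu_\eta=(\eta^2,\eta)^T$; in example~\ref{ex:variance},
$\mu_\eta=\eta(V)$. The submodels stay in the model when $\theta$ and
$d_H(\eta_0+\zeta,\eta_0)$ are small. Identifiability and continuity are
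clear, and the integrated likelihood is continuous by dominated
convergence. Under $Q_{n,0,\zeta}$, for every $\zeta$,
\[
  \log\prod_{i=1}^n\frac{q_{n,\theta_n(h),\zeta}}{q_{n,0,\zeta}}(X_i)
  =h\,\Gamma_n-\tfrac12h^2\,\PP_n\|W\|^2,\qquad
  \Gamma_n=n^{-1/2}\sum_{i=1}^nW_i^Te_i .
\]
This is the LAN expansion, for random $h$ too, and its score at $\zeta=0$
is $\effs$. Given the covariates, $\Gamma_n$ is centred normal with bounded
variance. For $|h|\le M$ the ratio is at most $e^{M|\Gamma_n|}$, whose mean
is bounded uniformly in $n$ and $\zeta$. So (A) holds for every rate, with
its last bound valid on a fixed ball.

The set $\{\mu_\eta:\eta\in H\}$ is totally bounded in the uniform norm,
and the Hellinger distance is at most a constant times the uniform distance
between the means. This gives the entropy and Hellinger bounds in (R).
Under $P_0$,
\[
  \log(p_0/p_{0,\eta})=-e^T(\mu_\eta-\mu_{\eta_0})
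  +\tfrac12\|\mu_\eta-\mu_{\eta_0}\|^2,
\]
so $K(\rho)$ contains a neighbourhood of $\eta_0$ and has positive prior
mass. Replacing $p_{0,\eta}$ by $p_{\theta_n(h),\eta}$, $|h|\le M$, changes
this logarithm by at most $c_M(1+\|e\|)/\sqrt n$. Thus
$K(\rho)\subset K_n(2\rho,M)$ for large $n$. This proves (R), and
lemma~\ref{lem:rate} gives (i)--(iii).

\medskip\noindent
{\it The posterior in example~\ref{ex:centre}.}
Put $u=n^{1/4}\eta$ and note that $\effD_n=\sqrt n\,\bar Y$. Given $\eta$,
the posterior for $h$ is normal with mean $\frac n{n+1}(\effD_n-u^2)$ and
variance $\frac n{n+1}$. Both (iv) and the stated limit therefore follow if
$u^2=1+o_P(1)$.

Integrating out $\theta$ leaves the factor
$\exp(-\frac n{2(n+1)}(\bar Y-\eta^2)^2)$, whose logarithm is $O_P(1)$
uniformly on $H$. Apart from this factor, the posterior density of $u$ on
$|u|<n^{1/4}$ is proportional to
\[
  \exp\Bigl(-\frac n2(\eta-\bar Z)^2-\frac1{2\eta^2}\Bigr)\ \propto\
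  \exp\Bigl(-\sqrt n\,\bigl[\tfrac12(u-u^{-1})^2-\delta_nu\bigr]\Bigr),
\]
where $\delta_n=n^{1/4}\bar Z=o_P(1)$. Given $\ep>0$, choose $c>0$ such that
$\frac12(u-u^{-1})^2\ge c(1+|u|)$ on $\{|u^2-1|>\ep\}$. When
$|\delta_n|\le c/8$, the square bracket is at least $c(1+|u|)/2$ on that
set, and at most $c/3$ on a fixed interval around $u=1$. So the set has
posterior mass $O_P(e^{-c\sqrt n/6})$, as required.

\medskip\noindent
{\it The posterior in example~\ref{ex:variance}.}
Put $T=(U,m(V))^T$ and $x=(h,\sqrt n(a-a_0))^T$. Since $\int fm=0$ on $F$,
we have $P_0[T(f-f_0)]=0$. Given $f$, the posterior for $(h,a)$ is therefore
proportional to
\[
  \exp\Bigl(x^TS_n(f)-\tfrac12x^TJ_nx-\frac{h^2}{2n}\Bigr)\,w(a)\,dh,
\]
where
\[
  S_n(f)=\GG_n[T(e-f+f_0)],\qquad J_n=\PP_nTT^T\to
  \begin{pmatrix}1&1/2\\1/2&1/2\end{pmatrix}.
\]
By the Donsker property, $\sup_f\|S_n(f)\|=O_P(1)$. Suppose that this
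supremum is at most $C$ and that the eigenvalues of $J_n$ lie in $[1/C,C]$;
for large $C$ and $n$ this has probability close to one. Then the exponent
lies between $-C\|x\|-\frac12(C+1)\|x\|^2$ and $C^3-\|x\|^2/(4C)$.
Integrating over $h$ gives, uniformly in $f$,
\[
  \Pi(a\ne a_0\mid f,X)\le\frac{C'}{w(a_0)}
  \sum_{a\ne a_0}w(a)\,e^{-n(a-a_0)^2/(4C)},
\]
which tends to zero by dominated convergence.

Given $a=a_0$ and $f$, the posterior for $h$ is normal with variance
$\sigma_n^2=(\PP_nU^2+1/n)^{-1}\to1$ and mean
$\sigma_n^2\,\GG_n[U(e-f+f_0)]$. The mean is $O_P(1)$ uniformly in $f$,
which proves (iv). Lemma~\ref{lem:conc} now gives
$P_0(f-f_0)^2\le P_0(\eta-\eta_0)^2=o_P(1)$. By (\ref{eq:equi}) with $U$ in
place of $W$, the mean is $\GG_n(eU)+o_P(1)$, and the stated limit follows.
Finally, normal laws with variances $1$ and $2$ are at total-variation
distance bounded away from zero, whatever their means.
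\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:plr}]
We use three facts on Gaussian measures; see \cite{Bogachev98} for the
first two and \cite{Borell74} for the third.
\begin{itemize}
\item[(a)] For a symmetric convex Borel set $B$, we have
  $\Gamma(g+B)\le\Gamma(B)$ for all $g$, and
  $\Gamma(g+B)\ge e^{-\|g\|_\HH^2/2}\,\Gamma(B)$ for $g\in\HH$.
\item[(b)] For $m\in\HH$ and $c\in\RR$, the law of $\eta+cm$ under $\Gamma$
  has $\Gamma$-density $\exp(c\,\xi(\eta)-\frac12c^2\|m\|_\HH^2)$, where
  $\xi$ is centred normal under $\Gamma$ with variance $\|m\|_\HH^2$.
\item[(c)] A finite Radon measure $\nu$ on a locally convex space whose
  finite-dimensional projections are log-concave is log-concave:
  $\nu(B)\ge\nu(B_0)^{1-\lambda}\nu(B_1)^\lambda$ for Borel sets with
  $B\supset(1-\lambda)B_0+\lambda B_1$, $0<\lambda<1$.
\end{itemize}

\noindent{\it Prior mass.}
Put $\rho_n=n^{-5/14}$, so that $n\rho_n^2=\rho_n^{-4/5}=n^{2/7}$. Choose
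$\delta>0$ with $A_0=\|\eta_0\|_\alpha+\delta<A$, and let
$B_n=\{\|\eta\|_\alpha<\delta,\ \|\eta\|_\infty\le\rho_n/2\}$. As $q\ge1$,
there is a $\beta\ge5/4$ in $(\alpha,q+\frac12)$. Some ball of $C^\beta$ has
positive $\Gamma$-measure. It is totally bounded in $C^\alpha$, so by the
entropy bound it is covered by $e^{O(n\rho_n^2)}$ translates of $B_n$.
Now (a) gives $\Gamma(\eta_0+B_n)\ge e^{-O(n\rho_n^2)}$. For
$\eta\in\eta_0+B_n$ and $|t|$ at most a small multiple of $\rho_n$, the
Kullback-Leibler divergence is at most $\rho_n^2$.

Let $I$ be a compact interval around $\theta_0$ on which $\pi$ is bounded
above and away from zero, and put
\[
  \Phi_n(s)=\int_I\int_{\|\eta\|_\alpha<s}L_n(\theta,\eta)\,
  d\Gamma(\eta)\,d\theta .
\]
By (\ref{eq:evidence}), both $\log\int L_n\,d\Pi$ and $\log\Phi_n(A_0)$ are
at least $-O_P(n\rho_n^2)$.

\medskip\noindent{\it The likelihood.}
By (\ref{eq:split}), the Donsker property and
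$ht\,\GG_n[Wm]=h^2o_P(1)$,
\[
  \log L_n(\theta,\eta)\le O_P(1)-\tfrac14\effI h^2
  +\log L_n(\theta_0,\eta_0+\zeta),
\]
uniformly on $\Theta\times H$. The $\Pi$-integral of
$L_n(\theta_0,\eta_0+\zeta)$ has mean one. So $\{|t|>D\rho_n\}$ has
posterior mass at most $\exp(n\rho_n^2(O_P(1)-\effI D^2/4))$, which shows
that $t=O_P(\rho_n)$. Moreover, by the uniform law of large numbers,
\[
  n^{-1}\log L_n(\theta_0,\eta_0+\zeta)=\PP_n(e\zeta-\tfrac12\zeta^2)
  =-\tfrac12P_0\zeta^2+o_P(1),
\]
uniformly over $|t|\le1$ and $\eta\in H$. Hence $P_0\zeta^2=o_P(1)$. Now
(\ref{eq:plrrest}) and (\ref{eq:equi}) give $\Lambda_n=o_P(1)(1+h^2)$, and
$\pi(\theta')/\pi(\theta)=1+o_P(1)$.

\medskip\noindent{\it The shift.}
Put $c=\theta'-\theta=(h'-h)/\sqrt n$, so that $\eta'=\eta-cm$. By (b),
\[
  r_n=\exp\bigl(c\,\xi(\eta)-\tfrac12c^2\|m\|_\HH^2\bigr)\,1\{\eta'\in H\}
\]
is a shift weight. The prior mass of $\{|\xi|>\ep\sqrt n\}$ is exponentially
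small in $n$, so $\xi=o_P(\sqrt n)$ by (\ref{eq:negligible}). Thus
$\log r_n=o_P(1)(1+h^2)$ on $\{\eta'\in H\}$. By theorem~\ref{thm:pan}, it
remains to show that $\Pr(\eta'\in H)\to1$.

\medskip\noindent{\it The boundary.}
The function $L_n$ is log-concave in the finitely many coordinates
$\theta,\eta(V_1),\ldots,\eta(V_n)$. So (c) applies to
$1_I(\theta)L_n\,d\theta\,d\Gamma$ and shows that $\log\Phi_n$ is concave.
Also $\Phi_n(A)=O_P(1)$, because its mean is at most the length of $I$. For
large $n$, therefore,
\[
  0\le\log\frac{\Phi_n(A)}{\Phi_n(A-n^{-1/3})}
  \le\frac{n^{-1/3}}{A-A_0}\log\frac{\Phi_n(A)}{\Phi_n(A_0)}
  =O_P(n^{2/7-1/3})=o_P(1).
\]
Since $\Pr(\theta\in I)\to1$ and $\pi$ is bounded above and below on $I$,
this gives $\Pr(\|\eta\|_\alpha<A-n^{-1/3})\to1$. Finally
$\|\eta'-\eta\|_\alpha=|c|\,\|m\|_\alpha=O_P(\rho_n)=o_P(n^{-1/3})$, so
$\Pr(\eta'\in H)\to1$.
\end{proof}

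\end{document}
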